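# On Efficiently Representing Exceptions in RNN Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete, Chan and Cotterell (2024) represent a family of bounded-stack language models (LMs) by recurrent neural networks (RNNs) with logarithmically many neurons. Their result requires the next-symbol logits to obey one affine rule. Many LMs, including back-off *n*-gram models, consist instead of a rule and a table of exceptions. We ask which tables a small RNN can afford. For fixed stack size, accuracy and weight range, we answer this for every table, up to logarithmic factors. The number of neurons needed to approximate all weightings of a table is its *load*, a combinatorial parameter computable by maximum flow. Heaviside networks attain this size, and ReLU networks with arbitrary real parameters do essentially no better. Tables of bounded density need only $O(\log|\Sigma|)$ neurons, even when their logits have full rank. Any $N$ exceptions can be stored in $\tilde O(N^{2/3})$ neurons, and this exponent is optimal. Unrestricted trigram and 4-gram LMs both need $\tilde\Theta(|\Sigma|^2)$ neurons.

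## 1 Introduction

An RNN that represents a probabilistic automaton must track the state and produce that state's next-symbol distribution. Tracking can be very cheap. Hewitt et al. (2020) show this for bounded Dyck languages. Svete et al. (2024) extend it to a class of bounded pushdown automata (BPDAs) that includes *n*-gram models.

For the distributions, Svete et al. describe two extremes. If the logits are an affine function of the binary encoding of the stack, a property they call *representation compatibility*, no further neurons are needed. If the logits are arbitrary, exact representation can take $\Omega(|\Sigma|)$ neurons, by the softmax bottleneck (Yang et al., 2018).

The *n*-gram models used in practice lie between these extremes. They have a default distribution and a sparse table of corrections to it. This leads to our question: *Given a table of exceptions to representation compatibility, how many neurons does it cost?*

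Once a small error is allowed, neither rank nor the number of exceptions gives the answer. An LM that penalizes repeating the previous symbol has $|\Sigma|$ exceptions and full-rank logits, yet $O(\log|\Sigma|)$ neurons approximate it. A table of all trigrams over $|\Sigma|^{1/3}$ symbols has equally many exceptions and much lower rank. We will see that it can require about $|\Sigma|^{2/3}$ neurons.

What matters is where the exceptions can be stored. A network of size $D$ has room for about $D$ of them in the embeddings of each symbol, and for about $D^2$ in its recurrence matrix. It can retrieve only about $D$ of the latter in one step, and must choose them before it sees the newest symbol. These limits define a flow problem. We prove that they are the only obstacles, up to logarithmic factors: a feasible flow gives an RNN (Theorem 4.1), and a violated cut gives a lower bound against all Heaviside and ReLU RNNs (Theorem 4.2). Appendix A discusses earlier work and the origins of our tools.

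## 2 Preliminaries

Let $\Sigma$ be an alphabet with $|\Sigma|\ge2$. Put $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$ and $q=|\overline\Sigma|$. We specify an LM by its conditional probabilities $p(c\mid\boldsymbol y)$ for $c\in\overline\Sigma$ and $\boldsymbol y\in\Sigma^*$. We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2.

**Definition 2.1.** An **Elman RNN LM** of **size** $D$ has hidden states in $\mathbb R^D$ and conditional probabilities given by
$$
\mathbf h_0=\boldsymbol\eta,\qquad \mathbf h_t=\sigma\big(\mathbf U\mathbf h_{t-1}+\mathbf r(y_t)\big),\qquad \hat p(\cdot\mid y_1\cdots y_t)=\operatorname{softmax}(\mathbf E\mathbf h_t+\mathbf u).
$$
The embedding $\mathbf r\colon\Sigma\to\mathbb R^D$ absorbs the input matrix and the bias. The activation $\sigma$ is the Heaviside function $\mathbb 1[x>0]$ or the ReLU $\max(0,x)$.

**Definition 2.2.** We say that $\hat p$ **$\varepsilon$-approximates** $p$ if $|\ln\hat p(c\mid\boldsymbol y)-\ln p(c\mid\boldsymbol y)|\le\varepsilon$ for all $c$ and $\boldsymbol y$.

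The two perplexities then agree within a factor $e^{\varepsilon}$ on every text.

## 3 Bounded Pushdown Automata with Exceptions

We consider stack updates that move whole symbols. Let $\Gamma$ be a stack alphabet with $|\Gamma|\le|\Sigma|$, let $\iota$ mark an empty slot, and put $\Gamma_\iota=\Gamma\cup\{\iota\}$.

**Definition 3.1.** A **slot automaton** has configurations $\boldsymbol\gamma\in\Gamma_\iota^m$ and starts in $\iota^m$. Each $y\in\Sigma$ has a stack symbol $s(y)\in\Gamma$ and a **move** $\pi_y\colon[m]\to[m]\cup\{\mathrm{new},\iota\}$. Reading $y$ changes $\boldsymbol\gamma$ to $\boldsymbol\gamma'$, where
$$
\gamma'_j=\begin{cases}\gamma_{\pi_y(j)}&\text{if }\pi_y(j)\in[m],\\ s(y)&\text{if }\pi_y(j)=\mathrm{new},\\ \iota&\text{if }\pi_y(j)=\iota.\end{cases}
$$
We write $K$ for the number of distinct moves. We write $\ell$ for the least positive integer such that every reachable configuration is reached within $\ell$ steps.

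In the terminology of Svete et al. (2024), such an update is a $K$-varied stack-affine function followed by a $\Sigma$-determined one. An *n*-gram model has $m=n-1$ and a single move, a push that discards the oldest symbol. The bounded Dyck automaton pushes on opening brackets and pops on closing ones. Both have $\ell=m$.

Fix an injective binary code $\operatorname{Bin}$ of length $G=\lceil\log|\Gamma_\iota|\rceil$ for $\Gamma_\iota$. Let $\chi(\boldsymbol\gamma)$ concatenate the codes of the slots. A **rule** is an affine map $\mathbf z_0\colon\mathbb R^{mG}\to\mathbb R^{\overline\Sigma}$.

**Definition 3.2.** An **entry** $(J,\tau,c)$ consists of a **template** $J\subseteq[m]$, a **context** $\tau\in\Gamma_\iota^J$ and a next symbol $c\in\overline\Sigma$. It is **active** in $\boldsymbol\gamma$ if $\boldsymbol\gamma|_J=\tau$. A **table** $T$ is a nonempty set of entries, and $F$ is the number of templates it uses. A rule and weights $w\colon T\to\mathbb R$ define the LM whose logits in configuration $\boldsymbol\gamma$ are
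$$
\mathbf z(\boldsymbol\gamma)_c=\mathbf z_0(\chi(\boldsymbol\gamma))_c+\sum_{(J,\tau,c)\in T:\ \boldsymbol\gamma|_J=\tau}w(J,\tau,c).\tag{1}
$$

Zero weights give a representation-compatible LM. Back-off models with full support (Katz, 1987; Kneser and Ney, 1995) also have this form. They set $p(c\mid\tau)=\operatorname{bo}(\tau)\,p(c\mid\tau')$ for unlisted *n*-grams, where $\tau'$ drops the oldest symbol of $\tau$. To obtain (1), take the unigram log-probabilities as the rule and give each listed *n*-gram the weight $\ln p(c\mid\tau)-\ln(\operatorname{bo}(\tau)\,p(c\mid\tau'))$.

### 3.1 The Load of a Table

For a move $\pi$ and a template $J$, the **block** $T_{\pi,J}$ consists of the entries with template $J$ that are active after some string whose last symbol has move $\pi$. Within this block, the **stem** of a context is its restriction to $\{j\in J:\pi(j)\in[m]\}$. This is the part known one step earlier. For example, the trigram $abc$ has context $ab$ and stem $a$.

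For a subset $S$ of a block, let $P(S)$ be its number of distinct stems. Let $V(S)$ be the number of distinct elements of $\Gamma$ in its contexts plus its number of distinct next symbols.

**Definition 3.3.** The **load** $\rho$ of $T$ is the least integer $d\ge1$ such that every subset $S$ of every block satisfies
$$
|S|\le d\,\big(V(S)+\min\{d,P(S)\}\big).\tag{2}
$$

The load can be computed from the blocks in polynomial time (Lemma B.1).

## 4 Efficiently Representing Exceptions

Our two main theorems hold for every slot automaton and every table.

**Theorem 4.1.** *Let $0<\varepsilon\le B$. For every rule and all weights in $[-B,B]$, the LM (1) is $\varepsilon$-approximated by a Heaviside RNN LM of size*
$$
O\!\left(K^2F^3m^5\,\frac{B^2}{\varepsilon^2}\cdot\rho\cdot\log^2\!\Big(\frac{2\rho mFB}{\varepsilon}\Big)\log|\Sigma|\right).
$$

*Proof intuition.* Condition (2) lets us assign each entry to one of its symbols or to the recurrence matrix. A stack symbol carries a compressed record of its entries for as long as it stays on the stack. Entries assigned to the recurrence matrix are grouped by intervals of stems, and each interval acts as an extra stack symbol. Entries assigned to a next symbol are stored in its row of $\mathbf E$. The proof is in Appendix B.1.

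**Theorem 4.2.** *There is an absolute constant $\alpha>0$ with the following property. Call a Heaviside or ReLU RNN LM **small** if its size satisfies*
$$
1\le D\le\frac{\alpha\rho}{K\ell\log(2\ell\rho)}.
$$

*(a) Fix any rule and $0<\varepsilon<B/2$. Draw the weights independently and uniformly from $\{-B,B\}$. With probability at least $1-2^{-\rho/4}$, no small RNN LM $\varepsilon$-approximates (1).*

*(b) There are a rule and weights in $[0,2\ln(8q)]$ such that every small RNN LM has next-symbol total variation error greater than $1/40$ after some prefix.*

*Proof intuition.* A set $S$ that violates (2) can be tested on short strings that involve few parameters of the network. Those parameters cannot express enough weightings of $S$. The proof is in Appendix B.2.

Part (b) shows that the lower bound survives a much weaker notion of approximation. Theorem 4.1 still matches it, because $B=O(\log|\Sigma|)$ costs only logarithmic factors.

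### 4.1 Consequences for Known Families

Fix $m$, $B$ and $0<\varepsilon<B/2$. Then $K\le(m+2)^m$, $F\le2^m$ and $\ell\le(m+1)^m$ are bounded (see Lemma B.3 for $\ell$). Let $D^*(T)$ be the least size at which Heaviside RNN LMs can $\varepsilon$-approximate (1) for every rule and all weights in $[-B,B]$. The theorems give
$$
\Omega\!\left(\frac{\rho}{\log 2\rho}\right)\le D^*(T)\le O\big(\rho\log^2(2\rho)\log|\Sigma|\big).\tag{3}
$$
Thus $D^*(T)=\tilde\Theta(\rho)$, where the tilde hides powers of $\log|\Sigma|$.

The **density** $\Delta$ of $T$ is the largest value of $|S|/V(S)$ over nonempty subsets of blocks, or 1 if that is larger.

**Proposition 4.3.** *Tables of bounded density have $D^*(T)=O(\log|\Sigma|)$. For a family of tables, $D^*(T)$ is polylogarithmic in $|\Sigma|$ if and only if $\Delta$ is.*

*Proof.* Condition (2) holds for $d=\lceil\Delta\rceil$. Taking $d=\rho$ in (2) gives $\Delta\le\rho+\rho^2$. Hence $\sqrt{\Delta/2}\le\rho\le\lceil\Delta\rceil$, and (3) applies. ∎

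**Proposition 4.4.** *Every table with $N\ge2$ entries has $D^*(T)=O(N^{2/3}\log^2N\log|\Sigma|)$. Some trigram tables have $D^*(T)=\Omega(N^{2/3}/\log N)$.*

*Proof.* An entry of a block is determined by its stem, its newly written symbol (if any) and its next symbol. So $|S|\le PV^2\le(V+P)^3$, where $V=V(S)$ and $P=P(S)$. For $d=\lceil N^{2/3}\rceil$ we get both $|S|\le d\,|S|^{1/3}\le d(V+P)$ and $|S|\le d^2$. Together these give (2).

The table of all trigrams over $k$ symbols has $N=k^3$, $V=2k$ and $P=k$. Hence its load is at least $k^2/3$. ∎

The **full table** contains every entry with template $[m]$. It expresses every assignment of logits in $[-B,B]$ to configurations.

**Proposition 4.5.** *For the full table of an n-gram model,*
$$
D^*(T)=\begin{cases}\tilde\Theta(|\Sigma|)&n=2,\\ \tilde\Theta(|\Sigma|^2)&n=3,\\ \tilde\Theta(|\Sigma|^{n/2})&n\ge4.\end{cases}
$$
*The same holds for the bounded Dyck automaton of depth $n-1$.*

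*Proof.* Every subset of a block has $|S|\le q^2P(S)$ and $|S|\le q^n$, so $\rho\le\lceil\max\{q^2,q^{n/2}\}\rceil$. For $n=2$ we also have $|S|\le qV(S)$, so $\rho\le q$.

Let $k\ge|\Sigma|/2$ be the number of pushing symbols. The $k^n$ entries made up only of these symbols lie in one block and have $V=2k$. Therefore $\rho(2k+\rho)\ge k^n$, which gives $\rho\ge(\sqrt2-1)k^{n/2}$. For $n=3$ this set has $P=k$, which gives $\rho\ge k^2/3$. ∎

## 5 Discussion

**Exact and approximate representation.** Exact representation behaves very differently. In the repetition example of the introduction, the log-odds against EOS form a nonzero multiple of the identity matrix. It therefore needs at least $|\Sigma|-1$ neurons, although its load is 1. Also, after nonempty prefixes, a Heaviside RNN's log-odds between two fixed symbols are integer combinations of $D+1$ real numbers. An *n*-gram LM with rationally independent log-odds thus needs at least $|\Sigma|^{n-1}-1$ neurons. By Proposition 4.5, approximation lowers this exponent exactly when $n\ge4$.

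**A bottleneck before the softmax.** For unrestricted trigram LMs, rank suggests $|\Sigma|$ neurons and a global parameter count suggests $|\Sigma|^{3/2}$. The true exponent is 2. The first symbol of a trigram selects a whole table of bigram logits, and that table must pass through the $D$ numbers $\mathbf U\mathbf h_{t-1}$. The stem term of (2) records this constraint.

**Precision and hierarchy.** The upper bound uses one-bit neurons, while the lower bound allows real-valued ReLU neurons. For fixed stack size, extra precision therefore saves at most logarithmic factors on the hardest weightings of any table. Moreover, Dyck and *n*-gram dynamics give the same exponents. This extends the finding of Svete et al. (2024) that hierarchy confers no special advantage in size to LMs with unrestricted probabilities.

## 6 Conclusion

For slot automata of fixed stack size, the cost of a table of exceptions is its load, up to logarithmic factors. This identifies the tables that polylogarithmic RNNs can afford. It also gives the optimal exponents for sparse tables and for unrestricted *n*-gram and bounded-stack Dyck LMs.

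## Limitations

The lower bound concerns random or worst-case weights on a given table. Particular weights can be much cheaper. The two bounds differ by logarithmic factors and by factors polynomial in $m$, $K$, $F$, $\ell$ and $B/\varepsilon$, which we have not optimized. We do not treat zero probabilities, or stack updates that split the code of a symbol. The lower bound does not cover smooth activations, and none of the results concerns learning.

## A Related Work

The closest work is Svete et al. (2024). We reuse their stack simulation, which builds on Hewitt et al. (2020), with longer symbol codes. For a general deterministic automaton with states $Q$, Indyk (1995) tracks the state with $O(|\Sigma|\sqrt{|Q|})$ neurons, and Svete and Cotterell (2023) reproduce the probabilities with $O(|\Sigma||Q|)$. Nandakumar et al. (2023) represent *n*-gram languages by state space models. For a table of $N$ entries, detecting each context separately costs $O(N)$ neurons, which Proposition 4.4 improves polynomially.

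Work on memorization relates the amount of stored data to the number of parameters. Madden et al. (2024) do so for next-token distributions in transformers, and Nichani et al. (2024) for associative memories and factual recall. Zucchet et al. (2026) study how the cost grows with the number of continuations of a context. Chanpuriya et al. (2023) bound the embedding dimension of a graph in terms of its arboricity, a counterpart of our bigram case for sign patterns. We know of no earlier matching bounds on RNN size for an arbitrary table.

Our tools are classical. Lemma B.1 extends the orientation argument of Hakimi (1965), and storing an edge in the label of one endpoint comes from Kannan et al. (1992). Lemma B.2 is a random-sign sketch in the style of Alon et al. (1999). The low approximate rank of the identity matrix, which underlies the repetition example, is well known (Alon, 2009). Retrieving one record per interval of sorted keys is a device from memorization constructions such as Vardi et al. (2022). Counting sign patterns layer by layer follows Bartlett et al. (1998).

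## B Proofs

### B.1 Storing the Exceptions

The **symbols** of an entry are the elements of $\Gamma$ in its context and its next symbol, regarded as elements of the disjoint union $\Gamma\sqcup\overline\Sigma$.

**Lemma B.1.** *Fix an integer $d\ge1$. All subsets of a block satisfy (2) if and only if each entry can be either assigned to one of its symbols or declared **shared**, so that*

- *each symbol receives at most $d$ entries,*
- *each stem has at most $d$ shared entries, and*
- *at most $d^2$ entries are shared.*

*Proof.* Such an assignment implies (2) by counting. For the converse, build a flow network. Join the source to each entry with capacity 1. Join each entry to its symbols and its stem with infinite capacity. Join each symbol to the sink with capacity $d$, each stem to a hub with capacity $d$, and the hub to the sink with capacity $d^2$.

Take a finite cut, and let $S$ be the set of entries on its source side. The symbols and stems of $S$ are on that side too. Whichever side contains the hub, the capacity is at least
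$$
|T_{\pi,J}|-|S|+dV(S)+\min\{d^2,dP(S)\}\ge|T_{\pi,J}|.
$$
An integral maximum flow therefore assigns every entry. ∎

**Lemma B.2.** *Let $X$ be finite, and let $\phi\colon X\to\{-1,1\}$ be random with $\mathbb E[\phi(x)\phi(x')]=\mathbb 1[x=x']$. Let $\mathbf v_1,\dots,\mathbf v_M\in[-B,B]^X$, where $\mathbf v_i$ has at most $k_i$ nonzero coordinates and $k_i\ge1$ is an integer. Let $0<\delta\le B$, and let $R\ge4(B/\delta)^2\ln(4M|X|)$ be an integer. Then there are outcomes $\phi_1,\phi_2,\dots$ of $\phi$ such that, for all $i$ and $x$,*
$$
\left|\frac1{k_iR}\sum_{r=1}^{k_iR}\phi_r(x)\langle\phi_r,\mathbf v_i\rangle-\mathbf v_i(x)\right|\le\delta.\tag{4}
$$

*Proof.* Draw the $\phi_r$ independently. Each summand has mean $\mathbf v_i(x)$ and second moment $\|\mathbf v_i\|_2^2\le k_iB^2$. It differs from its mean by at most $2k_iB$. By Bernstein's inequality, (4) fails with probability at most
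$$
2\exp\!\left(-\frac{k_iR\delta^2}{2k_iB^2+\frac43k_iB\delta}\right)\le2\exp\!\left(-\frac{R\delta^2}{4B^2}\right)\le\frac1{2M|X|}.
$$
A union bound completes the proof. ∎

**Proof of Theorem 4.1.** Put
$$
d=\rho,\qquad\delta=\frac{\varepsilon}{2F(m+3)},\qquad R=\big\lceil4(B/\delta)^2\ln(4q^{m+1})\big\rceil.
$$
Round each weight toward zero to a multiple of $\delta$. Apply Lemma B.1 to each block separately. Write $\boldsymbol\gamma^t$ for the configuration at time $t$, and put $I_\pi=\mathbb 1[\pi_{y_t}=\pi]$.

Call a quantity $A$ **$\pi$-available** if there are a fixed vector $\mathbf a$ and a fixed function $g$ such that $A=\langle\mathbf a,\mathbf h_{t-1}\rangle+g(y_t)$ at every step with $I_\pi=1$. Affine combinations of such quantities are $\pi$-available. One neuron computes $I_\pi\cdot\mathbb 1[A>0]$: since the hidden state is binary, it suffices to make $g$ very negative on symbols with other moves.

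**Step 1: Carrying labels.** Let $\lambda\colon\Gamma_\iota\to\{0,1\}^L$ be any labeling. For each move $\pi$, slot $j$ and $i\in[L]$, keep a neuron with value $I_\pi\cdot\lambda(\gamma^t_j)_i$. At time 0, let the neurons of one move hold the labels of $\iota^m$ and set the others to zero.

If these values are correct at time $t-1$, summing over moves gives $\lambda(\gamma_j^{t-1})$. Under move $\pi$, the label $\lambda(\gamma^t_j)$ equals $\lambda(\gamma^{t-1}_{\pi(j)})$, $\lambda(s(y_t))$ or $\lambda(\iota)$, as determined by $\pi(j)$. So its bits are $\pi$-available, and the values can be maintained by induction. This takes $KmL$ neurons.

The label contains $\operatorname{Bin}$, so the output layer computes the rule exactly. Further fields are specified below. For a context or stem $\tau$, let $\operatorname{num}(\tau)$ be the integer whose binary digits are the concatenated codes of its slots.

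Steps 2–4 are carried out for each block $T_{\pi,J}$.

**Step 2: Entries assigned to next symbols.** Let $X=\Gamma_\iota^J$, so that $|X|\le q^m$. For each $c\in\overline\Sigma$, the rounded weights of the entries assigned to $c$ form a vector $\mathbf v_c\in\mathbb R^X$ with at most $d$ nonzero coordinates. Apply Lemma B.2 to these $q$ vectors, with all $k_i=d$ and
$$
\phi(\tau)=(-1)^{\sum_{j\in J}\xi_j(\tau_j)},
$$
where the $\xi_j(a)$ are independent uniform bits. Distinct contexts differ in some slot, so the hypothesis on $\phi$ holds.

Add the resulting bits $\xi_{r,j}(a)$, for $r\le dR$ and $j\in J$, to $\lambda(a)$. Then $A_r=\sum_{j\in J}\xi_{r,j}(\gamma_j^t)$ is $\pi$-available and lies in $\{0,\dots,m\}$. Hence $I_\pi\,\phi_r(\boldsymbol\gamma^t|_J)$ is a linear combination of the $m+1$ neurons $I_\pi\,\mathbb 1[A_r>i-1]$, for $0\le i\le m$.

Add this quantity to the logit of $c$ with coefficient $\langle\phi_r,\mathbf v_c\rangle/(dR)$. By (4), the sum over $r$ is within $\delta$ of $\mathbf v_c(\boldsymbol\gamma^t|_J)$ when $I_\pi=1$. Otherwise it is zero.

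**Step 3: Grouping shared entries.** Order the stems by $\operatorname{num}$. Divide them greedily into intervals, closing an interval when the next stem would bring its number of shared entries above $d$. Each interval holds at most $d$ shared entries, and any two consecutive intervals hold more than $d$. There are at most $d^2$ shared entries, so there are fewer than $2d$ intervals. Let $\theta_1,\theta_2,\dots$ be the cut points.

Define
$$
\operatorname{st}(\boldsymbol\gamma)=(\gamma_{\pi(j)})_{j\in J,\ \pi(j)\in[m]}.\tag{5}
$$
When $I_\pi=1$, the stem of $\boldsymbol\gamma^t|_J$ is $\operatorname{st}(\boldsymbol\gamma^{t-1})$.

By Step 1, $\operatorname{num}(\operatorname{st}(\boldsymbol\gamma^t))$ is $\pi'$-available for every move $\pi'$. So each bit $\mathbb 1[\operatorname{num}(\operatorname{st}(\boldsymbol\gamma^t))>\theta_i]$ can be maintained as a sum of $K$ neurons, with its initial value placed in one of them. Every function of the interval is an affine function of these bits. Reading the bits one step later shows that *every function of the interval containing the current stem is $\pi$-available*.

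**Step 4: Retrieving the remaining entries.** We divide the remaining entries among **keepers**, arranged in at most $m+1$ **channels**.

- If an entry with context $\tau$ is assigned to $a\in\Gamma$, choose $j\in J$ with $\tau_j=a$. The entry goes to keeper $(j,a)$ in channel $j$.
- A shared entry goes to the interval containing its stem. The intervals are the keepers of channel 0.

Each keeper has at most $d$ entries. In each channel, a context determines the only keeper that can have entries with that context. The **current** keeper is the one determined by $\boldsymbol\gamma^t|_J$. The keepers $(j,\iota)$ have no entries.

Group the entries of a keeper by context, and sort the groups by decreasing size. The $i$th group has some context $\tau_i$ and at most $k_i=\lfloor d/i\rfloor$ entries. Its rounded weights form a vector $\mathbf v_i\in\mathbb R^{\overline\Sigma}$. A channel has at most $q^m$ groups in total. Apply Lemma B.2 to all of them together, with $X=\overline\Sigma$ and independent uniform signs. All keepers of the channel then use the same functions $\phi_r$.

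The **record** of a keeper contains, for each $i\in[d]$:

- the binary digits of the key $\kappa_i=\operatorname{num}(\tau_i)$;
- the two's complement digits of the integers $\langle\phi_r,\mathbf v_i\rangle/\delta$, for $r\le k_iR$.

These integers have absolute value at most $dB/\delta$, so $\nu=O(\log(2dB/\delta))$ digits suffice for each. If there is no $i$th group, all its digits are zero.

Add the record of $(j,a)$ to $\lambda(a)$, in a field reserved for this block and slot $j$. Every digit of the current keeper's record is now $\pi$-available. This follows from Step 1 for channels $j\in J$ and from Step 3 for channel 0.

Let $x$ be one of the two's complement digits in the $i$th part of the current record. The integer
$$
A=2\big(\operatorname{num}(\boldsymbol\gamma^t|_J)-\kappa_i\big)+1-x
$$
is $\pi$-available. It vanishes exactly when the key matches and $x=1$. Since $\mathbb 1[A=0]=\mathbb 1[A+1>0]-\mathbb 1[A>0]$, two neurons give $I_\pi\,\mathbb 1[A=0]$. An integer is a linear function of its two's complement digits. Therefore
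$$
I_\pi\cdot\mathbb 1[\boldsymbol\gamma^t|_J=\tau_i]\cdot\langle\phi_r,\mathbf v_i\rangle,
$$
with $\tau_i$ and $\mathbf v_i$ taken from the current keeper, is a fixed linear function of $\mathbf h_t$. It is zero for a missing group.

Add this quantity to the logit of $c$ with coefficient $\phi_r(c)/(k_iR)$, which does not depend on the keeper. Suppose $I_\pi=1$. At most one group matches the context. If one does, (4) shows that the channel contributes its weights with error at most $\delta$ in every logit. If none does, the channel has no active entries and contributes zero.

**Step 5: Error and size.** At a step with move $\pi$, every active entry lies in a block $T_{\pi,J}$, and blocks of other moves contribute zero. Each of the at most $F$ contributing blocks has error at most $\delta$ from rounding, $\delta$ from Step 2 and $(m+1)\delta$ from Step 4. Every logit is therefore within $\varepsilon/2$ of (1). So is the logarithm of the softmax normalizer, and hence every log-probability has error at most $\varepsilon$.

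For the empty prefix, initialize the neurons of Steps 2 and 4 to zero. Add one neuron that is on only at time 0, and choose its output column to make the logits exact.

Put $Z=dR\nu(1+\ln d)$. Since $\sum_ik_i\le d(1+\ln d)$ and $mG=O(R)$, a record has $O(Z)$ digits. There are at most $KF$ blocks, so $L=O(KFmZ)$ and Step 1 uses $O(K^2Fm^2Z)$ neurons. Steps 2–4 use $O(mZ+Kd)$ further neurons per block, which stays within this bound. Substituting $R=O(F^2m^3(B/\varepsilon)^2\log|\Sigma|)$ gives the theorem. ∎

### B.2 On the Impossibility of Smaller Networks

**Lemma B.3.** *Every slot automaton has $\ell\le(m+1)^m$.*

*Proof.* Fix a string. For each time $t$ and slot $j$, let $f_t(j)$ be the slot at time $t$ from which the final content of slot $j$ is inherited. Put $f_t(j)=\bot$ if that content is written after time $t$. If $f_t=f_{t'}$ with $t<t'$, then deleting $y_{t+1}\cdots y_{t'}$ preserves the final configuration. In a shortest string the maps $f_t$ are therefore distinct, and there are only $(m+1)^m$ such maps. ∎

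We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995): *if $M\ge W$, then $M$ polynomials of degree at most $k\ge1$ in $W$ real variables realize at most $(8ekM/W)^W$ sign vectors in $\{-,0,+\}^M$.*

Let $D=\lfloor\alpha\rho/(K\ell\log(2\ell\rho))\rfloor$. If $D=0$, Theorem 4.2 is vacuous. Otherwise, for small $\alpha$, we have $1\le D\le\rho-1$. Padding lets us assume that every small RNN has size exactly $D$.

By the minimality of $\rho$, some subset $S$ of some block $T_{\pi,J}$ satisfies
$$
|S|>(\rho-1)\big(V+\min\{\rho-1,P\}\big),\tag{6}
$$
where $V=V(S)$ and $P=P(S)$. In particular, $|S|\ge\rho$. Choose $c_0\in\overline\Sigma$ that is the next symbol of at most half the entries of $S$. Let $S_0$ consist of the entries of $S$ with other next symbols.

**Test strings.** Call two input symbols equivalent if they have the same move and their stack symbols are either equal or both absent from the contexts of $S$. There are at most $K(V+1)\le2KV$ classes. Fix a representative of each. Replacing the symbols of a string by representatives preserves its moves. It therefore preserves every slot of the final configuration whose content is $\iota$ or occurs in a context of $S$.

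By the definition of a block, each stem $\omega$ of $S$ equals $\operatorname{st}(\boldsymbol\gamma)$ for some reachable $\boldsymbol\gamma$, with $\operatorname{st}$ as in (5). Take a string of length at most $\ell$ that reaches $\boldsymbol\gamma$, and replace its symbols by representatives. The result $\boldsymbol x_\omega$ still reaches a configuration on which $\operatorname{st}$ equals $\omega$.

Now let $\tau$ be a context of $S$ with stem $\omega$. Some string ending in a symbol with move $\pi$ produces $\tau$. Append the representative of that last symbol to $\boldsymbol x_\omega$. The resulting **test string** $\boldsymbol y_\tau$ has length at most $\ell+1$ and reaches a configuration with $\boldsymbol\gamma|_J=\tau$.

A **comparison** is the sign of
$$
\ln\hat p(c\mid\boldsymbol y_\tau)-\ln\hat p(c'\mid\boldsymbol y_\tau)-\theta,
$$
where $\theta$ is a constant and each of $c,c'$ is $c_0$ or a next symbol of $S$.

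**Lemma B.4.** *If $\alpha$ is a sufficiently small absolute constant, small RNN LMs realize at most $2^{|S|/24}$ sign vectors on any fixed list of at most $|S|$ comparisons.*

*Proof.* We describe the network on the test strings in one of two ways. Both use the embeddings of the representatives, which are at most $2KVD$ variables. Both also use the differences $\mathbf E_c-\mathbf E_{c_0}$ and $u_c-u_{c_0}$ for next symbols $c$ of $S$, which are at most $2VD$ variables.

- If $D\le P$, add $\boldsymbol\eta$ and $\mathbf U$, which are $D+D^2$ variables.
- If $D>P$, add the vectors $\mathbf U\mathbf h(\boldsymbol x_\omega)$, where $\mathbf h(\boldsymbol x_\omega)$ is the state after $\boldsymbol x_\omega$. Treat them as $PD$ free variables. Only the last step of each test string then needs to be evaluated.

In either case, $W=5KD(V+\min\{D,P\})$ variables suffice. By (6),
$$
x:=\frac{|S|}{W}\ge\frac{\rho}{10KD}\ge\frac{\ell\log(2\ell\rho)}{10\alpha}\ge1.\tag{7}
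$$

Fix the activation and process the test strings one time step at a time. Once the signs of all earlier pre-activations are fixed, the pre-activations at step $t$ are polynomials of degree at most $t+1$ in the variables. Once all these signs are fixed, the comparisons are signs of polynomials of degree at most $\ell+3$.

There are at most $\ell+2$ stages, each with at most $D|S|$ polynomials. By Warren's theorem, each stage multiplies the number of sign histories by at most $(8e(\ell+3)Dx)^W$. Allowing for both activations, the logarithm of the number of sign vectors is at most
$$
|S|\cdot\frac{(\ell+2)\log\big(16e(\ell+3)Dx\big)}{x}.
$$
The fraction decreases in $x$ for $x\ge1$. By (7) and $D\le\rho$, it is $O(\alpha\log(1/\alpha))$. This is at most $1/24$ for small $\alpha$. ∎

**Proof of Theorem 4.2(a).** Condition on all weights outside $S_0$. For $(J,\tau,c)\in S_0$, the true log-odds of $c$ against $c_0$ after $\boldsymbol y_\tau$ equal $\theta_{\tau,c}+w(J,\tau,c)$, where $\theta_{\tau,c}$ is now fixed. Indeed, any other entry of $S_0$ is either inactive or has a next symbol outside $\{c,c_0\}$.

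An $\varepsilon$-approximation changes these log-odds by at most $2\varepsilon<B$. Its comparisons with the constants $\theta_{\tau,c}$ therefore reveal every weight in $S_0$. By Lemma B.4, a small approximation exists with probability at most
$$
2^{|S|/24-|S_0|}\le2^{-|S|/4}\le2^{-\rho/4}.\qquad∎
$$

**Proof of Theorem 4.2(b).** Put $\beta=\ln(8q)$. Let the rule give logit $\beta$ to $c_0$ and 0 to every other symbol.

For each context with at least two entries in $S_0$, split their next symbols into disjoint pairs, leaving out at most one. For each context with exactly one entry in $S_0$, pair its next symbol with $c_0$. The total number of pairs is $M\ge|S_0|/3\ge|S|/6$.

Choose a winner in every pair. Give weight $2\beta$ to the entry of each winner other than $c_0$, and weight 0 to all other entries of $T$. Suppose $\tau$ has $k$ pairs. After $\boldsymbol y_\tau$, the probability of a winner other than $c_0$ exceeds that of its partner by at least
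$$
\frac{64q^2-8q}{64q^2k+9q}\ge\frac1{2k}.
$$
If $c_0$ wins, then $k=1$ and the gap is at least $(8q-1)/(9q)\ge1/2$.

Thus each pair in which an RNN fails to rank the winner strictly higher contributes at least $1/(2k)$ to its $\ell_1$ error. Total variation error at most $1/40$ means $\ell_1$ error at most $1/20$, which allows at most $k/10$ such pairs. An RNN with this accuracy after every prefix therefore misranks at most $M/10$ pairs in total.

It follows that one sign vector on the $M$ pairs can serve at most
$$
\sum_{i\le M/10}\binom Mi\le2^{M/2}
$$
choices of winners, since the binary entropy of $1/10$ is less than $1/2$. By Lemma B.4, small RNNs serve at most $2^{|S|/24+M/2}\le2^{3M/4}$ of the $2^M$ choices. Any remaining choice proves the claim. ∎
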